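# Default Policies as a Substitute for Exploration in Multitask Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Default policies are used in reinforcement learning largely to help an agent explore. Yet the standard analysis of regularized policy gradient assumes an exploratory restart distribution, which solves the exploration problem in advance. We remove this assumption. We show that when a KL penalty is measured along the default policy's own trajectories, every stationary point inherits the default's state coverage, with a loss only linear in the horizon. On deterministic tasks with outcome rewards, and on all tree-structured tasks, plain softmax policy gradient then matches any policy that the default covers. It does so in polynomial time, from the true start state, with no distribution mismatch coefficient. Beyond these tasks we prove an obstruction: on a three-action chain, every default policy, under every weighting of states, leaves a trap or an exponentially long plateau. One bit of memory removes the obstruction in every finite-horizon MDP. Finally, we show that a suitable default can be learned from past tasks.

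## 1 INTRODUCTION

Regularized policy optimization (RPO) trains an agent to collect reward while staying close to a default policy. Moskovitz et al. (2022) began the theory of how this default should be chosen for a family of tasks. Their bounds assume a restart distribution $\mu$ supported on every state, and they scale with the mismatch coefficient $\|d^{\pi^\star}/\mu\|_\infty$. From a generic initialization, even a perfect default improves their iteration bound by a factor of less than four.

Their experiments suggest a much larger effect. There the agent always starts at the root of a tree, and the default helps by leading it to the region where rewards can occur. Without restarts, policy gradient can face exponentially small gradients (Agarwal et al., 2021), so the possible gain is exponential. This raises our first question:

***Q1:** Can a default policy replace the restart distribution, when it acts on the learner only through a penalty?*

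There is reason for doubt. The penalty must be weak if the final policy is to be nearly optimal. A penalty of strength $\lambda$ lets the learner shrink the probability of an unattractive action by a factor of about $\lambda$. Over $H$ steps, this suggests that only a $\lambda^H$ fraction of the default's coverage survives. We will see that, with the right weighting of states, the surviving fraction is at least $\lambda/H$. Since a default must serve many tasks, we also ask:

***Q2:** What must a family of tasks share for a single default to replace restarts on all of them?*

Our contributions are as follows.

- We prove that approximate stationary points inherit the default's coverage in every finite-horizon MDP (Theorem 4.1).
- We prove polynomial global convergence without restarts on *path-independent* tasks (Theorem 4.2). For reaching a goal in a deterministic environment, upper and lower bounds identify the default's probability of reaching it as the governing quantity (Theorem 4.3).
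- We show that no default and no state weighting gives such a guarantee on general tasks (Theorem 4.4), and that one bit of memory restores it (Theorem 4.5).
- We bound the number of past tasks needed to learn the default (Theorem 5.1).

## 2 REGULARIZED POLICY OPTIMIZATION

**Reinforcement learning.** A task is a finite episodic MDP with decision states $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, terminal states $\mathcal Z$, actions $\mathcal A$ and transition kernel $P$. An episode starts from a distribution $\rho$ on $\mathcal S_1$, and each transition leads from $\mathcal S_h$ to $\mathcal S_{h+1}\cup\mathcal Z$, with $\mathcal S_{H+1}=\emptyset$. Every state is reachable under some policy. Rewards $r(s,a,s')$ are nonnegative, and every trajectory $\tau$ has return $R(\tau)\le1$. They are *outcome rewards* if $R(\tau)$ depends only on the terminal state. A discounted task fits this model after truncating, rescaling and adding time to the state.

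We write $V^\pi(s)$, $Q^\pi(s,a)$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions, so $|A^\pi|\le1$. We abbreviate $V^\pi(\rho)$ to $V^\pi$, and $V^\star$ is the optimal value. The probabilities that an episode visits a state and a state-action pair are $d^\pi(s)$ and $d^\pi(s,a)$. Norms are Euclidean, and $x_+=\max\{x,0\}$.

**Policies and penalties.** The learner uses the tabular softmax $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. Given a default policy $\pi_0$ and state weights $w(s)\ge0$, it maximizes

$$\mathcal J(\theta)=V^{\pi_\theta}-\Omega(\theta),\qquad \Omega(\theta)=\sum_{s\in\mathcal S}w(s)\,\mathrm{KL}\big(\pi_0(\cdot|s),\pi_\theta(\cdot|s)\big).$$

With $\pi=\pi_\theta$ and $w(s,a)=w(s)\pi_0(a|s)$, the gradient has entries

$$g(s,a)=d^\pi(s,a)A^\pi(s,a)+w(s,a)-w(s)\pi(a|s).\tag{2.1}$$

Gradient ascent is $\theta^{(t+1)}=\theta^{(t)}+\eta\nabla\mathcal J(\theta^{(t)})$, and $V^{(t)}$ is the value of iterate $t$. We call $\eta$ *admissible* if $0<\eta\le1/\Lambda$, where $\Lambda=\max\{1,\max_sw(s)\}$.

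Moskovitz et al. (2022) mainly take $w(s)=\lambda/|\mathcal S|$. Unless stated otherwise, we use the *trajectory weights*

$$w(s)=\lambda\,d^{\pi_0}(s),\qquad 0<\lambda\le1.\tag{2.2}$$

Then $\Omega/\lambda$ is the KL divergence between the trajectory distributions of $\pi_0$ and $\pi_\theta$. Up to a constant, it is the behavior cloning loss on episodes of $\pi_0$.

Let $\Delta=1+\Omega(\theta^{(0)})$. This is $1$ when the learner starts at $\pi_0$ (actions that $\pi_0$ never takes are then deleted). It is $O(H\log|\mathcal A|)$ when the learner starts at the uniform policy. The following standard fact turns error bounds into rates.

**Lemma 2.1 (Convergence to stationarity).** *Use the weights (2.2), or those of Section 4.4. Gradient ascent with $\eta=1$ satisfies*

$$\sum_{t\ge0}\|\nabla\mathcal J(\theta^{(t)})\|^2\le2\Delta.$$

*Stochastic gradient ascent with $\eta=\sqrt{\Delta/(8HT)}$, using one episode of the learner and one of $\pi_0$ per step, satisfies*

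$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal J(\theta^{(t)})\|\le3(H\Delta/T)^{1/4}.$$

We state iteration upper bounds for exact gradients and $\eta=1$, with accuracy $\epsilon\in(0,1]$. Our error bounds are affine in $\|\nabla\mathcal J\|$, so they also give polynomial sample complexities.

## 3 RELATED WORK

**Single-task learning.** The log-barrier analysis of Agarwal et al. (2021) needs an exploratory start distribution. So does the analysis by Dai et al. (2026) of a forward KL penalty weighted by the learner's own visits. Bhandari and Russo (2019) exhibit bad local optima without such a distribution, and Li et al. (2021) show that unregularized softmax policy gradient can take exponential time even with one.

The usual remedies change the algorithm. They add exploration bonuses (Agarwal et al., 2020), regularize the learner's occupancy measure (Zhang et al., 2021), or let a guide policy supply the states from which the learner acts (Kakade and Langford, 2002; Bagnell et al., 2003; Uchendu et al., 2023). Section 4.4 builds on the last idea. Adding a cloning loss to policy gradient is established practice (Rajeswaran et al., 2018; Wołczyk et al., 2024), but we know of no restart-free polynomial guarantee for it. For a single state, its maximizer has a known closed form (Grill et al., 2020).

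The closest recent results concern post-training. Huang et al. (2026) show that policy gradient can lose the base policy's coverage and need exponential time, even under a reverse KL penalty. For contextual bandits, they obtain polynomial rates by repeatedly resetting the reference policy. Mousavi-Hosseini and Erdogdu (2026) give coverage-based rates for binary rewards under a margin condition. Both allow linear function approximation, which we do not, and Huang et al. need no further samples from the base policy. Our results instead concern one fixed objective in multistep MDPs, where trajectories may merge and transitions may be random.

**Multitask learning.** Teh et al. (2017), Galashov et al. (2019) and Tirumala et al. (2020) learn defaults by distilling task policies. Moskovitz et al. (2022) propose the total variation (TV) barycenter of the optimal policies. Our default in Section 5 is the usual distilled one, and the guarantee is what is new. It uses a version of the coverability coefficient of Xie et al. (2023).

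## 4 A THEORY FOR DEFAULT POLICIES WITHOUT RESTARTS

The log-barrier argument bounds the advantage at $s$ by roughly $w(s)/d^\pi(s)$, and uses restarts to keep the denominator large. We instead track how this ratio propagates along the default's trajectories. Proofs for this section are in Appendices B and C.

### 4.1 Inherited Coverage

Fix $\pi=\pi_\theta$. A *potential* is a real function $\Phi$ on the states that $\pi_0$ can visit, terminal states included, such that $\Phi\ge\lambda$ on $\mathcal S_1$ and

$$\Phi(s')\ge\Phi(s)-A^\pi(s,a)\tag{4.1}$$

for every transition $(s,a,s')$ that $\pi_0$ can make. For a set of states $B$, let $N(B)$ be the number of state-action pairs that $\pi_0$ can use on its way to $B$. Let $N_0\le|\mathcal S||\mathcal A|$ be the number of pairs it can use at all.

**Lemma 4.1 (Potential inequality).** *Let $\Phi$ be a potential. Let $B$ be a set of states that $\pi_0$ can visit, no two of which lie on a common trajectory. Then*

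$$\sum_{s\in B}\big(\lambda d^{\pi_0}(s)-\Phi(s)_+\,d^\pi(s)\big)_+\le\sqrt{N(B)}\,\|\nabla\mathcal J(\theta)\|.$$

Each action changes the potential additively, which is why losses of coverage do not compound. The function equal to $h$ on $\mathcal S_h$ and to $H+1$ on $\mathcal Z$ is always a potential, so we obtain the following.

**Theorem 4.1 (Inherited coverage).** *For every task, default policy, parameter $\theta$ and layer $h$,*

$$\sum_{s\in\mathcal S_h}\big(\lambda d^{\pi_0}(s)-h\,d^{\pi_\theta}(s)\big)_+\le\sqrt{N_0}\,\|\nabla\mathcal J(\theta)\|.$$

*In particular, every stationary point satisfies $d^{\pi_\theta}(s)\ge(\lambda/H)\,d^{\pi_0}(s)$ for all $s\in\mathcal S$.*

### 4.2 Path-Independent Tasks

Coverage alone does not give optimality. On rarely visited states the penalty dominates, and the learner may simply imitate the default there. For an important class of tasks this does no harm.

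Call a transition *random* if $0<P(s'|s,a)<1$. A task is *path-independent* if any two trajectories with the same terminal state have the same start state, the same return and the same random transitions. There are two main examples:

- Deterministic tasks with one start state and outcome rewards. Exponentially many routes may merge.
- Tree-structured tasks, with arbitrary rewards and transitions. These include every task in which the policy sees the full history.

**Theorem 4.2 (Error bound without restarts).** *Consider a path-independent task, any policy $\bar\pi$ and any $C\ge1$. Let*

$$\delta=\sum_{z\in\mathcal Z}\big(d^{\bar\pi}(z)-Cd^{\pi_0}(z)\big)_+,\qquad N=N\big(\{z\in\mathcal Z:d^{\bar\pi}(z)>0\}\big).$$

*Then for every $\theta$,*

$$V^{\bar\pi}-V^{\pi_\theta}\le\lambda+H\Big(\delta+\frac{C\sqrt N}{\lambda}\|\nabla\mathcal J(\theta)\|\Big).$$

*With $\lambda=\epsilon/2$ and any initialization, all but $32\Delta H^2C^2N/\epsilon^4$ iterates satisfy $V^{(t)}\ge V^{\bar\pi}-H\delta-\epsilon$. If transitions are deterministic, $H$ can be replaced by $1$ throughout.*

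The default only has to cover where $\bar\pi$ ends. It need not cover the route, or have full support. With deterministic transitions, for example, replaying the best of $n$ default episodes from the given start state has $C=n$ and $\delta=0$. Gradient ascent therefore attains the default's best-of-$n$ value, up to $\epsilon$, in polynomial time.

For deterministic tasks we can bound the iteration complexity from both sides.

**Theorem 4.3 (Iteration complexity).** *Suppose that transitions are deterministic and there is one start state. Let $z\in\mathcal Z$ have $p=d^{\pi_0}(z)>0$.*

*(a) For arbitrary rewards, let $R_0(z)$ be the lowest return of a trajectory of $\pi_0$ that ends in $z$. With $\lambda=\epsilon$ and any initialization, all but*

$$\frac{2\Delta\,N(\{z\})}{\epsilon^2p^2}$$

*iterates satisfy $V^{(t)}\ge R_0(z)-\epsilon$.*

*(b) Let the task pay $1$ for reaching $z$ and nothing otherwise. For any weights $w$ and any admissible step size, gradient ascent started at $\pi_0$ has $V^{(t)}\le ep$ for all $t\le1/(2eHp)$.*

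On a tree, $N(\{z\})\le H$. The time to reach a goal from $\pi_0$ then lies between $1/p$ and $1/p^2$, up to factors polynomial in $H$ and $1/\epsilon$, however large the tree is.

### 4.3 The Limits of Memoryless Learners

Path independence matters even when coverage is excellent. Consider a start state at which the agent can quit for reward $3/4$ or enter a corridor of $L$ states. In each corridor state, both *left* and *right* move forward, and *left* pays $1/L$. The uniform default gives probability at least $1/4$ to every pair on the optimal trajectory.

**Proposition 4.1 (Failure from the default).** *In this task let $L\ge132$, let $\pi_0$ be uniform, and use the weights (2.2). For all $\lambda,\eta\in(0,1]$, gradient ascent started at $\pi_0$ has $V^{(t)}\le V^\star-1/4$ for all $t\le(e^{L/16}-1)/3$.*

One might hope to repair such failures with a better default or better weights. In general this is impossible. The *chain* has states $1,\dots,H$ and starts at state $1$. In state $h$, the action *quit* leads to a terminal state $z_h$. The actions *left* and *right* both lead to $h+1$, where $H+1$ is terminal. Tasks on the chain differ only in their rewards.

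**Theorem 4.4 (No default suffices).** *Let $H=35k+1$ with $k\ge1$. For every default $\pi_0$ on the chain and all weights $w\ge0$, at least one of the following holds.*

*(a) Trap. There are tasks $M,M'$ and a number $\kappa\in(0,1]$ with the following property. Start from any $\theta$ that maximizes $\mathcal J_M$ to within $\kappa$. Along every continuous path on which $\mathcal J_{M'}$ does not decrease, the value on $M'$ stays at least $1/8$ below optimal. This includes gradient ascent with any admissible step size, for all time.*

*(b) Plateau. There is a task on which gradient ascent from the uniform policy, with any admissible step size, has $V^{(t)}\le V^\star-1/2$ for all $t\le2^k/85$.*

*The same holds for outcome rewards on a chain with random termination, with the gaps $1/8$ and $1/2$ divided by $eH$.*

To avoid traps, the weights must decay geometrically along the chain, and then they are too weak to drive exploration. Case (a) is the situation of a lifelong learner that keeps its parameters between tasks. Its initialization has $\Delta\le3$, so it is well within the scope of our positive results.

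The contrast with Theorem 4.3 is sharp. On the same chain, a default that is uniform over the $H+1$ terminal states solves every outcome-reward task in polynomial time. Allowing either per-step rewards or random transitions defeats every default.

### 4.4 One Bit of Memory

We now let the learner remember whether it has stopped following the default. Each decision state $s$ has a *habitual* copy $(s,0)$ and a *free* copy $(s,1)$. Episodes start in the habitual mode. There the learner has an extra internal action, *switch*, which moves from $(s,0)$ to $(s,1)$ without affecting the environment. Ordinary actions preserve the mode.

For $s\in\mathcal S_h$, the extended default switches at $(s,0)$ with probability $1/(H-h+1)$. In all other cases it acts as $\pi_0$ does. The weights are

$$w(s,0)=\lambda\,\frac{H-h+1}{H}\,d^{\pi_0}(s),\qquad w(s,1)=\frac{\lambda^2}{4H^3}\,d^{\pi_0}(s).$$

This is a learned form of rolling in with a guide policy. The algorithm is still gradient ascent on one fixed objective, and every reward it uses comes from its own episodes.

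**Theorem 4.5 (Every MDP).** *Consider any task, any policy $\bar\pi$ and any $C\ge1$. Let $\delta=\sum_{s,a}\big(d^{\bar\pi}(s,a)-Cd^{\pi_0}(s,a)\big)_+$. For every parameter $\theta$ of the one-bit learner,*

$$V^{\bar\pi}-V^{\pi_\theta}\le2\lambda+\delta+\frac{13\,CH^3\sqrt{N_0}}{\lambda^2}\,\|\nabla\mathcal J(\theta)\|.$$

*With $\lambda=\epsilon/3$ and any initialization, all but $O(\Delta C^2H^6N_0/\epsilon^6)$ iterates satisfy $V^{(t)}\ge V^{\bar\pi}-\delta-\epsilon$.*

On the chain, take the default that is uniform over terminal states and splits evenly between *left* and *right*. It gives every pair probability at least $1/(2H+2)$. The one-bit learner therefore solves every task of Theorem 4.4 on the chain in polynomial time.

## 5 MULTITASK LEARNING

Let tasks be drawn independently from a distribution $\mathcal P_{\mathcal M}$. They share $\rho$ and $P$, and have arbitrary rewards. Each task $M$ has a solution $\pi_M$, supplied by a demonstrator or a more expensive algorithm, with $\mathbb E[V^\star_M-V_M^{\pi_M}]\le\zeta$. We see the solutions of $K$ tasks and must solve a new one without help. No solution has to be close to an optimal policy in TV distance.

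**Algorithm 1 (RPO with a cloned default).**

1. Average the past visitation probabilities: $\xi(s,a)=\frac1K\sum_{i=1}^Kd^{\pi_{M_i}}(s,a)$.
2. Set $\pi_0(a|s)\propto\xi(s,a)$, choosing it arbitrarily on unvisited states.
3. Run gradient ascent on $\mathcal J$ for the new task.

The diversity of the family is measured by $\Gamma=\sum_{s,a}\sup_Md^{\pi_M}(s,a)$.

**Theorem 5.1 (Multitask iteration complexity).** *Let $M\sim\mathcal P_{\mathcal M}$ be a new task.*

*(a) With $\lambda=\epsilon/3$ and $T=O(\Delta K^2H^6N_0/\epsilon^6)$, the one-bit learner satisfies*

$$\mathbb E\Big[\min_{t<T}\big(V^\star_M-V^{(t)}\big)\Big]\le\zeta+\frac{\Gamma}{K+1}+\epsilon.$$

*(b) Suppose that transitions and solutions are deterministic, there is one start state, and the tasks have outcome rewards. Suppose the solutions end in at most $\Gamma_{\mathcal Z}$ distinct terminal states, and take $\lambda=\epsilon$. With probability at least $1-\Gamma_{\mathcal Z}/(K+1)$, all but $2\Delta HK^3/\epsilon^2$ iterates of the memoryless learner satisfy $V^{(t)}\ge V_M^{\pi_M}-\epsilon$.*

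The proof is in Appendix D. Part (b) does not depend on the number of states, and some dependence on $\Gamma_{\mathcal Z}$ is necessary. Among $\Gamma_{\mathcal Z}$ goals, every default reaches one with probability at most $1/\Gamma_{\mathcal Z}$. By Theorem 4.3(b), a learner started at that default has value at most $e/\Gamma_{\mathcal Z}$ on this goal for $\Gamma_{\mathcal Z}/(2eH)$ iterations.

## 6 UNDERSTANDING THE LITERATURE

Without restarts, per-state TV distance does not measure the quality of a default. On a combination lock, a default at distance $1/10$ from the optimal policy in every state has $p=0.9^H$, and Theorem 4.3(b) gives an exponential lower bound. The TV barycenter of Moskovitz et al. (2022) is deterministic when there are no ties. In a deterministic environment with one start state it therefore covers a single outcome. This suggests that the softening in their algorithm is essential when there are no restarts.

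The states on which the penalty is evaluated also matter. A penalty weighted by the learner's visits fades wherever the learner stops going, whereas the weights (2.2) remain. Theorem 4.1 offers an explanation for the finding of Wołczyk et al. (2024) that cloning on the pretrained policy's states protects behavior needed late in an episode. It also complements the lower bound of Huang et al. (2026): in the tabular setting, a fixed reference is enough if the KL divergence is taken in the other direction.

## 7 DISCUSSION

Our results give the following answers.

***A1:** A default that covers a good policy can replace the restart distribution. A memoryless learner suffices on path-independent tasks. On general tasks no default gives it the same guarantee, but one bit of memory is enough.*

***A2:** Given shared dynamics, it is enough that the tasks' solutions jointly visit a small part of the environment. They need not agree on their actions.*

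The results have limits. They concern tabular policies, and we have not optimized the exponents. In particular, Theorem 4.3 leaves a quadratic gap. Theorem 4.4 covers warm and uniform starts. For a learner that is reset to $\pi_0$ on each task, we prove failure only for the default and weights of Proposition 4.1. Whether a jointly designed initialization and weighting can always do without memory remains open.

## A Appendix Overview

Appendix B proves the single-task upper bounds, Appendix C the lower bounds, and Appendix D the multitask theorem. When $\theta$ is fixed, we write $\pi$, $d$ and $A$ for $\pi_\theta$, $d^{\pi_\theta}$ and $A^{\pi_\theta}$. We write $d_0$ for $d^{\pi_0}$.

## B Single-task upper bounds

**Proof of Lemma 2.1.** The smoothness calculation uses only that no trajectory repeats a state, so it also covers the one-bit learner. Let $P_\theta(\tau)$ be the probability of $\tau$, and fix a direction $u$. The first and second derivatives of $\log P_\theta(\tau)$ along $u$ are $X$ and $-Y$, where

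$$X=\sum_t\big(u_{s_t,a_t}-\mathbb E_{a\sim\pi(\cdot|s_t)}u_{s_t,a}\big),\qquad Y=\sum_t\operatorname{Var}_{a\sim\pi(\cdot|s_t)}(u_{s_t,a}).$$

A variance is at most a quarter of the squared range, so the term for state $s$ is at most $\|u_{s,\cdot}\|^2/2$. Hence $Y\le\|u\|^2/2$. The terms of $X$ are martingale differences, so $\mathbb EX^2=\mathbb EY$.

The second derivative of the value is $\mathbb E[RX^2]-\mathbb E[RY]$, and both terms lie in $[0,\|u\|^2/2]$. The same variance bound gives $0\preceq\nabla^2\Omega\preceq(\Lambda/2)I$. Thus, for any weights,

$$\mathcal J\text{ is }\Lambda\text{-smooth}.\tag{B.1}$$

For the weights in the lemma, $\Lambda=1$. An exact step therefore increases $\mathcal J$ by at least $\|\nabla\mathcal J\|^2/2$. The total increase is at most $\Delta$, which proves the first claim.

For the second claim, estimate the value gradient by $R(\tau)\nabla\log P_\theta(\tau)$ on an episode of the learner. Estimate $-\nabla\Omega$ by summing the per-state penalty gradients along an episode of $\pi_0$, with each weight divided by $d_0(s)$. These ratios are known constants in $[0,1]$. For the one-bit learner, include both copies of each visited state.

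Both estimates are unbiased. Each has at most $2H$ nonzero state blocks, of norm at most $\sqrt2$, so their sum has norm at most $4\sqrt H$. By (B.1), the expected increase per step is at least $\eta\,\mathbb E\|\nabla\mathcal J\|^2-8H\eta^2$. Summing gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal J(\theta^{(t)})\|^2\le\frac{\Delta}{\eta T}+8H\eta\le6\sqrt{H\Delta/T}.$$

Jensen's inequality finishes the proof. ∎

**Proof of Lemma 4.1.** Extend $w=\lambda d_0$ to terminal states. For states and pairs of positive weight, define the deficits

$$b(s)=\big(w(s)-\Phi(s)_+d(s)\big)_+,\qquad b(s,a)=\big(w(s,a)-(\Phi(s)-A(s,a))_+d(s,a)\big)_+.$$

On $\mathcal S_1$ we have $b=0$, since $d=d_0=\rho$ and $\Phi\ge\lambda$ there. We prove two local inequalities.

First, for every state $s'\notin\mathcal S_1$ of positive weight,

$$b(s')\le\sum_{(s,a):\,w(s,a)>0}P(s'|s,a)\,b(s,a).\tag{B.2}$$

With sums over the same pairs, $w(s')=\sum P(s'|s,a)w(s,a)$ and $d(s')\ge\sum P(s'|s,a)d(s,a)$. By (4.1), $\Phi(s')_+\ge(\Phi(s)-A(s,a))_+$ for each contributing pair. Subadditivity of the positive part now gives (B.2).

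Second, for every set $\mathcal A'$ of actions with $w(s,a)>0$,

$$\sum_{a\in\mathcal A'}b(s,a)\le b(s)+\sum_{a\in\mathcal A'}g(s,a)_+.\tag{B.3}$$

If $\Phi(s)\le0$, then $b(s)=w(s)$ and $b(s,a)\le w(s,a)$, so (B.3) holds. If $\Phi(s)>0$, then (2.1) gives

$$w(s,a)-(\Phi(s)-A(s,a))\,d(s,a)=g(s,a)+\pi(a|s)\big(w(s)-\Phi(s)d(s)\big).$$

Hence $b(s,a)\le g(s,a)_++\pi(a|s)b(s)$, and summing over $\mathcal A'$ gives (B.3).

Let $E$ be the set of pairs that precede a state of $B$ on some trajectory of $\pi_0$, so $|E|=N(B)$. Let $F$ be the set of their states. By assumption, $F\cap B=\emptyset$. Every pair of positive weight that can lead into $F\cup B$ belongs to $E$. Summing (B.2) and then (B.3) gives

$$\sum_{s\in F\cup B}b(s)\le\sum_{(s,a)\in E}b(s,a)\le\sum_{s\in F}b(s)+\sum_{(s,a)\in E}g(s,a)_+.$$

Cancel the sum over $F$ and apply the Cauchy–Schwarz inequality. ∎

Theorem 4.1 is the case $B=\{s\in\mathcal S_h:d_0(s)>0\}$, with the potential given before its statement.

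**Proof of Theorem 4.2.** For a full or partial trajectory, let $U(\tau)=\sum_tA(s_t,a_t)$. Let $U_0(s)$ be the minimum of $U$ over the paths by which $\pi_0$ can reach $s$ from a start state. Then $U_0=0$ on $\mathcal S_1$, and $U_0(s')\le U_0(s)+A(s,a)$ along every transition of $\pi_0$. So $\Phi=\lambda-U_0$ is a potential.

In any task, Lemma 4.1 therefore gives

$$\lambda\,d_0(B)\le\sqrt{N(B)}\,\|\nabla\mathcal J(\theta)\|\tag{B.4}$$

for every set $B$ of terminal states, reachable by $\pi_0$, on which $U_0\ge\lambda$.

For a full trajectory with rewards $r_t$, telescoping gives

$$U(\tau)=R(\tau)-V^\pi(s_1)+\sum_t\big(Q^\pi(s_t,a_t)-r_t-V^\pi(s_{t+1})\big).\tag{B.5}$$

Each term of the sum depends only on its transition, and vanishes unless that transition is random. In a path-independent task, $U(\tau)$ is thus a function $U(z)$ of the terminal state. It equals $U_0(z)$ whenever $d_0(z)>0$.

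The performance difference lemma (Kakade and Langford, 2002), which is the expectation of (B.5) under $\bar\pi$, reads

$$V^{\bar\pi}-V^\pi=\sum_zd^{\bar\pi}(z)U(z).$$

Let $B'=\{z:d^{\bar\pi}(z)>0,\ U(z)\ge\lambda\}$. Since $U\le H$,

$$V^{\bar\pi}-V^\pi\le\lambda+Hd^{\bar\pi}(B')\le\lambda+H\big(\delta+Cd_0(B')\big).$$

Applying (B.4) to the part of $B'$ that $\pi_0$ can reach proves the error bound. With deterministic transitions, (B.5) gives $U\le1$, so $H$ can be replaced by $1$.

For $\lambda=\epsilon/2$, an iterate that violates the claimed guarantee has $\sqrt N\,\|\nabla\mathcal J\|>\epsilon^2/(4HC)$. Lemma 2.1 bounds the number of such iterates. ∎

**Proof of Theorem 4.3(a).** By (B.5), $U_0(z)=R_0(z)-V^\pi$. If $V^\pi<R_0(z)-\epsilon$, then (B.4) with $B=\{z\}$ gives $\|\nabla\mathcal J\|^2\ge\epsilon^2p^2/N(\{z\})$. Apply Lemma 2.1. ∎

**Proof of Theorem 4.5.** Here $d$, $A$ and $g$ refer to the extended MDP, while $d_0$ refers to the original one. For $s\in\mathcal S_h$ and $a\in\mathcal A$, the pair weights are

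$$w((s,0),a)=\lambda\frac{H-h}{H}d_0(s,a),\qquad w((s,0),\text{switch})=\frac\lambda Hd_0(s),\qquad w((s,1),a)=\frac{\lambda^2}{4H^3}d_0(s,a).$$

Let $G$ be the sum of $g_+$ over the pairs of positive weight. There are at most $3N_0$ of them, so $G\le\sqrt{3N_0}\,\|\nabla\mathcal J\|$.

*Step 1: the free states are visited.* Put $\Phi(s,0)=h$ for $s\in\mathcal S_h$, and define deficits on habitual states and pairs as in the proof of Lemma 4.1. Start states have weight $\lambda\rho(s)$ and deficit zero. The weight of every other habitual state equals its incoming weight, and (4.1) holds between habitual states. So (B.2) and (B.3) hold at habitual states.

Sum both inequalities over these states. The deficits of the states and of the ordinary actions cancel, leaving $\sum_sb((s,0),\text{switch})\le G$. Since $h-A\le2H$ and $d((s,0),\text{switch})\le d(s,1)$,

$$\sum_s\Big(\frac\lambda Hd_0(s)-2H\,d(s,1)\Big)_+\le G.$$

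Call $s$ *starved* if $d(s,1)<\lambda d_0(s)/(4H^2)$. The starved states then have total $d_0$-mass at most $2HG/\lambda$.

*Step 2: the free policy is good.* Let $\mathcal B=\{(s,a):A((s,1),a)>\lambda/H\}$. If $s$ is not starved, then $w(s,1)\le(\lambda/H)\,d(s,1)$. For $(s,a)\in\mathcal B$ with $s$ not starved, (2.1) therefore gives $g((s,1),a)\ge w((s,1),a)$. Hence

$$d_0(\mathcal B)\le\frac{2HG}{\lambda}+\frac{4H^3G}{\lambda^2}\le\frac{6H^3G}{\lambda^2}.$$

The free states form a copy of the original task. Applying the performance difference lemma there,

$$V^{\bar\pi}-\mathbb E_{s\sim\rho}V^\pi(s,1)=\sum_{s,a}d^{\bar\pi}(s,a)A((s,1),a)\le\lambda+d^{\bar\pi}(\mathcal B)\le\lambda+\delta+\frac{6CH^3G}{\lambda^2}.$$

*Step 3: the whole policy is nearly as good.* At a start state, $d(s,0)=\rho(s)$ and $w(s,0)=\lambda\rho(s)$. If $A((s,0),\text{switch})>\lambda$, then (2.1) gives $g((s,0),\text{switch})\ge\lambda\rho(s)/H$. Such start states have total probability at most $HG/\lambda$. Therefore

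$$\mathbb E_{s\sim\rho}V^\pi(s,1)-V^\pi=\mathbb E_{s\sim\rho}A((s,0),\text{switch})\le\lambda+HG/\lambda.$$

Adding Steps 2 and 3 gives $V^{\bar\pi}-V^\pi\le2\lambda+\delta+7CH^3G/\lambda^2$. Since $7\sqrt3<13$, this is the error bound. Lemma 2.1 gives the iteration count. ∎

## C Lower bounds

The value gradient is $\mathbb E[R\,\nabla\log P_\theta(\tau)]$ with $R\ge0$. The score $\nabla\log P_\theta(\tau)$ has entries in $[-1,1]$ and norm at most $\sqrt{2H}$. Hence

$$|\partial V^{\pi_\theta}/\partial\theta_{s,a}|\le V^{\pi_\theta},\qquad\|\nabla V^{\pi_\theta}\|\le\sqrt{2H}\,V^{\pi_\theta}.\tag{C.1}$$

**Proof of Theorem 4.3(b).** Since $0\preceq\eta\nabla^2\Omega\preceq I$, the map $\theta\mapsto\theta-\eta\nabla\Omega(\theta)$ is nonexpansive. It fixes $\theta^{(0)}$. By (C.1),

$$\|\theta^{(t)}-\theta^{(0)}\|\le\sqrt{2H}\sum_{j<t}V^{(j)}.$$

Also by (C.1), $\log V^{\pi_\theta}$ is $\sqrt{2H}$-Lipschitz. Thus $V^{(t)}\le p\exp\big(2H\sum_{j<t}V^{(j)}\big)$. By induction, $V^{(t)}\le ep$ as long as $2eHpt\le1$. ∎

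**Proof of Proposition 4.1.** Let $\sigma$ be the logistic function. Write $f=\sigma(\phi)$ for the probability of entering the corridor. By symmetry, the probability $q=\sigma(\psi)$ of *left* is the same in every corridor state. Initially $\phi=\psi=0$, and (2.1) gives the updates

$$\phi'=\phi+2\eta\big[f(1-f)(q-\tfrac34)+\lambda(\tfrac12-f)\big],$$

$$\psi'=\psi+2\eta\big[\tfrac1Lfq(1-q)+\tfrac\lambda2(\tfrac12-q)\big].$$

Let $y=\psi+4\phi/L$. We show by induction that, while $1+3t\le e^{L/16}$,

$$-\log(1+3t)\le\phi\le0\qquad\text{and}\qquad y\le\tfrac14.$$

These bounds imply $f\le1/2$ and $\psi\le1/2$, so $q\le5/8$. The value $\frac34(1-f)+fq$ is then at most $3/4$, whereas $V^\star=1$.

Assume the bounds at time $t$. Then $\phi'\le\phi+2(\frac12-f)\le\phi+|\phi|/2\le0$. Also $\phi'\ge\phi-3f/2$, and $f\le e^\phi$, so

$$e^{-\phi'}\le e^{-\phi}(1+3f)\le e^{-\phi}+3.$$

Next, $f(1-f)(q-\frac34)\le-f/16$ and $q(1-q)\le1/4$. The reward terms thus make a nonpositive contribution to $y'-y$. Using $\psi\ge y$,

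$$y'-y\le\eta\lambda\big(\tfrac12-q+\tfrac4L\big)\le\eta\lambda\big(\tfrac12-\sigma(y)+\tfrac1{33}\big).$$

If $y\ge1/8$, the right side is negative. If $y<1/8$, then $y'\le\max\{y,0\}+1/33<1/4$. This completes the induction. ∎

**Proof of Theorem 4.4.** We distinguish two cases.

*Case 1: for some state $h$ and some $L\ge1$, there is a set $I$ of $L$ states after $h$, each with weight greater than $16w(h)/L$.*

For each $l\in I$, choose $a_l\in\{\text{left},\text{right}\}$ with $\pi_0(a_l|l)\le1/2$. Task $M$ pays $7/8$ for quitting at $h$ and nothing else. Task $M'$ also pays $1/L$ for each pair $(l,a_l)$. So $V^\star_{M'}=1$, and $\mathcal J_{M'}\ge\mathcal J_M$ everywhere.

Let $x(\pi)$ be the value of state $h+1$ in $M'$, and let $f=1-\pi(\text{quit}|h)$. Then

$$V^\pi_M=d^\pi(h)\cdot\tfrac78(1-f),\qquad V^\pi_{M'}=d^\pi(h)\big[\tfrac78-f\big(\tfrac78-x(\pi)\big)\big].$$

It suffices to show that $x$ stays below $3/4$ along the path.

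If $x(\pi)\ge3/4$, then the average of $\pi(a_l|l)$ over $I$ is at least $3/4$. By the inequalities of Pinsker and Jensen, the penalty on the states after $h$ is at least

$$\sum_{l\in I}2w(l)\big(\pi(a_l|l)-\tfrac12\big)_+^2\ \ge\ m:=\frac L8\min_{l\in I}w(l)\ >\ 2w(h).$$

Let $\kappa=\min\{1,(m-2w(h))/2\}$ and $\mathcal J^\star=\sup_\theta\mathcal J_M(\theta)$. Every policy is a limit of its mixtures with the uniform policy, so $\mathcal J^\star$ also bounds $\mathcal J_M$ on policies with zero entries. We make two comparisons.

- Suppose $x(\pi)\ge3/4$. Resetting the states after $h$ to $\pi_0$ leaves $V_M$ unchanged and saves at least $m$ in penalty. Hence $\mathcal J_M(\pi)\le\mathcal J^\star-2\kappa$.
- Suppose $x(\pi)=3/4$. Form $\pi'$ by the same reset, and also divide both forward probabilities at $h$ by $7$, moving the remaining mass to *quit*. Then $V_M^{\pi'}=d^\pi(h)(7-f)/8=V^\pi_{M'}$. The penalty at $h$ rises by at most $w(h)\log7\le2w(h)$. Hence $\mathcal J_{M'}(\pi)\le\mathcal J_M(\pi')-m+2w(h)\le\mathcal J^\star-2\kappa$.

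Now start from $\theta$ with $\mathcal J_M(\theta)\ge\mathcal J^\star-\kappa$. The first comparison gives $x<3/4$ at the start. Along the path, $\mathcal J_{M'}\ge\mathcal J^\star-\kappa$, so the second comparison excludes $x=3/4$. By continuity, $x<3/4$ throughout.

By (B.1), the objective does not decrease along the segment of an admissible gradient step, so gradient ascent traces such a path. This proves (a). Since $\mathcal J^\star\ge\mathcal J_M(\pi_0)\ge0$, the starting point also has $\Omega(\theta)\le2$, that is, $\Delta\le3$.

*Case 2: no such $h$, $L$ and $I$ exist.*

Taking $L=32$, among the $32$ states following any state $h\le H-32$, one has weight at most $w(h)/2$. Applying this $k$ times from state $1$ gives a state $h\le32k+1$ with $w(h)\le2^{-k}\Lambda$. Taking $L=1$, every later state has weight at most $16\cdot2^{-k}\Lambda$. This includes the last $3k$ states.

Let the task pay $1$ for reaching $H+1$, and start from $\theta=0$. While all logits of the last $3k$ states lie in $[-1/5,1/5]$, the learner quits in each of them with probability at least $1/(1+2e^{2/5})>1/4$. Its value is then at most $(3/4)^{3k}\le2^{-k}$. By (C.1) and (2.1), one step moves each of these logits by at most

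$$\eta\,(2^{-k}+16\cdot2^{-k}\Lambda)\le17\cdot2^{-k}.$$

They therefore stay in $[-1/5,1/5]$ for all $t\le2^k/85$. This proves (b).

*Random termination.* Modify the chain so that each forward pair $(l,a)$ ends the episode in its own terminal state $z_{l,a}$ with probability $1/H$. Let $\beta=1-1/H$ and $c=\beta^{H-1}/H\ge1/(eH)$. Given rewards $r$ on the original chain, pay $\beta^{H-l}r(l,a)$ at $z_{l,a}$, pay $\beta^{H-l}r(l,\text{quit})/H$ at $z_l$, and pay nothing else.

The visitation probability of state $l$ is multiplied by $\beta^{l-1}$, so the value of every policy is multiplied by $c$. The new objective with weights $w$ is thus $c$ times the original objective with weights $w/c$. An admissible step $\eta$ for the former is the admissible step $c\eta$ for the latter. The claim follows. ∎

## D Multitask learning

**Proof of Theorem 5.1.** The default of Algorithm 1 satisfies $d_0=\xi$, a classical fact (Puterman, 1994). Indeed, both have state marginal $\rho$ on the first layer, both split each state's mass according to $\pi_0$, and both pass to the next layer through $P$.

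Write $M_{K+1}=M$, and fix a pair $(s,a)$. Let $x_i=d^{\pi_{M_i}}(s,a)$. At most one of the $K+1$ numbers $x_i-\sum_{j\ne i}x_j$ is positive, and it is at most $\max_ix_i$. By exchangeability,

$$\mathbb E\big(d^{\pi_M}(s,a)-K\xi(s,a)\big)_+\le\frac1{K+1}\sup_{M'}d^{\pi_{M'}}(s,a).$$

Summing over pairs shows that $\mathbb E\delta\le\Gamma/(K+1)$ in Theorem 4.5, applied with $\bar\pi=\pi_M$ and $C=K$. Taking $T$ larger than the iteration count in that theorem proves (a).

For (b), at most $\Gamma_{\mathcal Z}$ of the $K+1$ solutions end in a terminal state that none of the others reaches. By exchangeability, with probability at least $1-\Gamma_{\mathcal Z}/(K+1)$, the terminal state $z$ of $\pi_M$ is reached by a past solution. In that event $d_0(z)\ge1/K$. Moreover, $N(\{z\})\le KH$ and $R_0(z)=V_M^{\pi_M}$. Theorem 4.3(a) gives the result. ∎
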